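\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\fD}{\mathfrak D}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}

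\title{The Mirror Map Sets the Price of Inherent Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for policy gradient methods with function approximation usually either force the exploration of actions or assume that the iterates keep covering them. Li and Lan showed that policy mirror descent needs neither, provided the state space is finite and policy evaluation is nearly unbiased. We determine what remains of this inherent exploration on arbitrary state spaces, when all that is known about the critic is its mean squared error under the policy being executed. Assuming coverage of states only, we prove last-iterate convergence for every separable mirror map that is at least as curved as the entropy. With the log-barrier, plain on-policy least squares over a realizable class $\cF$ finds an $\epsilon$-optimal policy from $\tilde\cO(|\cA|\log|\cF|/\epsilon^2)$ samples, with polynomial dependence on the horizon. We also prove matching lower bounds for black-box critics, valid for every fixed schedule of stepsizes and batch sizes. Up to factors polynomial in $|\cA|$, $1/(1-\gamma)$ and $\log(1/\epsilon)$, the sample complexity is $\epsilon^{-\min\{3,(2-p)/(1-p)\}}$ for the Tsallis divergence of index $p$, and $|\cA|^{1/(1-\gamma)}\epsilon^{-3}$ for natural policy gradient. The log-barrier is thus the only member of this family that retains the optimal rate. The upper bounds rest on the observation that the method can lose the optimal action at a state only after the value of that state has reached the error floor.
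\end{abstract}

\section{Introduction}\label{sec_intro}

Let $(\cS,\cA,\cP,c,\gamma)$ be a Markov decision process (MDP) with a standard Borel state space $\cS$, actions $\cA=\{1,\dots,A\}$ with $A\ge2$, transition kernel $\cP$, measurable cost $c:\cS\times\cA\to[0,1]$, and discount factor $\gamma\in(0,1)$. We write $H\coloneqq1/(1-\gamma)$ for the effective horizon. A stationary policy $\pi$ has Q-function and value function
\begin{align*}
Q^\pi(s,a)\coloneqq\EE^\pi\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V^\pi(s)\coloneqq\sum_a\pi(a|s)Q^\pi(s,a).
\end{align*}
Fix a deterministic optimal policy $\pi^*$, with action $a^*_s$ at state $s$ and value $V^*$. Given a state distribution $\vartheta$, put $f(\pi)\coloneqq\EE_{s\sim\vartheta}V^\pi(s)$, and call $\pi$ $\epsilon$-optimal if $f(\pi)-f(\pi^*)\le\epsilon$.

Policy gradient (PG) methods alternate between estimating $Q^{\pi_k}$ and improving $\pi_k$. With exact Q-functions, policy mirror descent converges at the same linear rate for essentially every mirror map \cite{lan,xiao,johnson}, although its local behavior does depend on the map \cite{liwei}. On a large state space the estimate comes from a critic, which is most simply obtained by regressing observed returns on the state-action pairs that $\pi_k$ visits. Such a critic is accurate only on average, and only for actions that $\pi_k$ still takes. The literature has dealt with this difficulty in three ways.

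The first way is to assume that the data cover the relevant state-action pairs at every iteration \cite{liu,agarwal,yuan,alfano}. For on-policy data the resulting concentrability coefficients contain ratios such as $\pi^*(a|s)/\pi_k(a|s)$. These ratios are produced by the algorithm, and the analyses do not bound them.

The second way is to intervene. One can perturb the policy or draw actions from a separate distribution \cite{alacaoglu,liwulan,ecr}. One can also make the critic optimistic, which removes the need for state coverage as well, but requires a measure of uncertainty for the function class. The purely on-policy optimistic methods of \cite{onpg,lin} use $\tilde\cO(1/\epsilon^4)$ samples.

The third way is to prove that mirror descent preserves the optimal action on its own. Hu, Ji and Telgarsky \cite{hu} did so for linear MDPs with finitely many states, using $\tilde\cO(1/\epsilon^{16})$ samples. Li and Lan \cite{lilan} called the phenomenon inherent exploration and obtained $\tilde\cO(1/\epsilon^2)$ for tabular MDPs. Their high-probability bound is exponential in $H$ for the Kullback--Leibler (KL) divergence and polynomial for the Tsallis divergence, and they asked about last iterates and function approximation. Ju and Lan \cite{julan} later obtained last-iterate bounds and an extension to linear approximation. All three works use a finite state space and a particular evaluation procedure. They leave open whether inherent exploration survives with a general regression critic, and whether the difference between divergences is real.

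\vspace{0.05in}
{\bf Contributions.} We answer both questions.

First, we bound the optimality gap of the last iterate in terms of the on-policy mean squared error of an arbitrary critic (Theorem~\ref{thm_main}). The state space is arbitrary, and the only coverage assumption concerns states. To our knowledge this is the first guarantee of this kind for unmodified natural policy gradient in which no ratio of action probabilities is left unbounded.

Second, for the log-barrier we show that on-policy least squares over a realizable class $\cF$ needs $\tilde\cO(H)$ policy updates and $\tilde\cO(CAH^6\log|\cF|/\epsilon^2)$ samples, where $C$ measures state coverage (Proposition~\ref{prop_log}). The policies that collect these samples are themselves $\tilde\cO(\epsilon)$-optimal on average.

Third, we prove lower bounds for critics about which only the usual regression guarantee is known. Together with the upper bounds they determine the sample complexity in this model (Definition~\ref{def_N}), up to factors polynomial in $A$, $H$ and $\log(1/\epsilon)$:
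\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Divergence & Index & Sample complexity & Reference\\
\hline
Log-barrier & $p=0$ & $\epsilon^{-2}$ & Theorem~\ref{thm_tsallis}\\
Tsallis & $0<p\le1/2$ & $\epsilon^{-(2-p)/(1-p)}$ & Theorem~\ref{thm_tsallis}\\
Tsallis & $1/2\le p<1$ & $\epsilon^{-3}$ & Theorem~\ref{thm_tsallis}\\
KL (natural policy gradient) & $p=1$ & $A^{H}\epsilon^{-3}$ & Theorem~\ref{thm_kl}\\
\hline
\end{tabular}
\end{center}
Both divergences studied in \cite{lilan} therefore lose the optimal rate in this model. For a general bounded mirror map, Theorem~\ref{thm_general} bounds the dependence on the horizon from both sides by the tail of one scalar function. The exponential bound is different in kind from that of \cite{lwcc}, which counts iterations of exact softmax PG and does not apply to natural policy gradient.

\subsection{Notation and Terminology}
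We denote by $\Delta_\cA$ the simplex over $\cA$, by $\mathrm{ReInt}(\Delta_\cA)$ its relative interior, and by $e_a$ its vertices. The state transition kernel of $\pi$ is $P^\pi$. It acts on functions to its right and on measures to its left, and we abbreviate $P^*\coloneqq P^{\pi^*}$. For a state distribution $\mu$, define
\begin{align*}
d^\pi_\mu\coloneqq(1-\gamma)\,\mu(I-\gamma P^\pi)^{-1},\qquad d^\star\coloneqq\tfrac1{2H}\sum_{i\ge0}\big(1-\tfrac1{2H}\big)^i\,\vartheta(P^*)^i .
\end{align*}
Thus $d^\star$ is the visitation measure of $\pi^*$ at twice the horizon. Inequalities between functions hold pointwise, and those between measures hold setwise. Inner products run over actions, with the state often suppressed. Logarithms are natural.

\section{Stochastic Policy Mirror Descent}\label{sec_spmd}

Stochastic policy mirror descent (SPMD) \cite{lan} starts from the uniform policy $\pi_0$. At iteration $k$ it receives a measurable estimate $\hat Q_k:\cS\times\cA\to[0,H]$ of $Q^{\pi_k}$ and sets
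\begin{align}\label{eq_update}
\pi_{k+1}(\cdot|s)=\operatorname*{argmin}_{y\in\Delta_\cA}\ \eta_k\inner{\hat Q_k(s,\cdot)}{y}+D(y,\pi_k(\cdot|s)),\qquad s\in\cS .
\end{align}
Here $\eta_k>0$, and $D(y,x)\coloneqq w(y)-w(x)-\inner{\nabla w(x)}{y-x}$ is the Bregman divergence of a mirror map $w$. We write $t_k\coloneqq\sum_{j<k}\eta_j$, and impose the following condition throughout.

\begin{condition}\label{cond_map}
We have $w(x)=\sum_a\varphi(x_a)$, where $\varphi\in C^2((0,1])$ and $\varphi''(z)\ge1/z$. We set $\varphi(0)\coloneqq\varphi(0+)$, and call $w$ \emph{bounded} if this limit is finite.
\end{condition}

Since $\varphi'(0+)=-\infty$, the iterates stay in $\mathrm{ReInt}(\Delta_\cA)$, and the optimality condition of \eqref{eq_update} says that
\begin{align}\label{eq_kkt}
\eta_k\hat Q_k(s,a)+\varphi'(\pi_{k+1}(a|s))-\varphi'(\pi_k(a|s))\quad\text{does not depend on }a .
\end{align}
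In particular, $\pi_k(\cdot|s)$ can be computed on demand from $\sum_{j<k}\eta_j\hat Q_j(s,\cdot)$ by a scalar root search. Our main examples are the maps with $\varphi_p''(z)=z^{p-2}$, namely
\begin{align*}
\varphi_0(z)=-\log z,\qquad\varphi_p(z)=-\frac{z^p}{p(1-p)}\quad(0<p<1),\qquad\varphi_1(z)=z\log z .
\end{align*}
They generate the log-barrier, Tsallis and KL divergences. The last choice makes \eqref{eq_update} the natural policy gradient method. For $p<1$ we put $m\coloneqq1/(1-p)$, so that $\varphi_p'(z)=-mz^{-1/m}$.

\vspace{0.05in}
{\bf From finite to general state spaces.}
The arguments of \cite{hu,lilan} bound the divergence from $\pi_k$ to an optimal policy at every state, and deduce that $\pi_k(a^*_s|s)$ never falls below a fixed level. A regression critic may be badly wrong on a small set of states, and there the optimal action can really be lost. One could average the divergence over states and apply Markov's inequality. For the KL divergence, however, this protects all but an $\epsilon$ fraction of the states only at a level $e^{-\Omega(1/\epsilon)}$. We will allow the optimal action to be lost, and bound the value of a state at the moment when this happens.

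\vspace{0.05in}
{\bf Exploration in contextual bandits.}
The log-barrier is a familiar regularizer for bandit problems \cite{fllst}. It is closely related to inverse gap weighting \cite{abelong,squarecb}, which Simchi-Levi and Xu \cite{falcon} combined with offline regression on geometrically growing batches. Their theorem is the horizon-one counterpart of Proposition~\ref{prop_log}. In an MDP the regression target moves with the policy, and an optimal action can look poor for a long time even to an exact critic. This effect is responsible for the dependence on the horizon in Section~\ref{sec_lower}.

\section{On-policy Regression}\label{sec_reg}

Let $\mu_k$ be the distribution of the states observed at iteration $k$, for instance $d^{\pi_k}_\vartheta$ or a stationary distribution of $\pi_k$. Actions are always drawn from $\pi_k$. We measure the error $\delta_k\coloneqq Q^{\pi_k}-\hat Q_k$ by
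\begin{align*}
\rho_k(s)^2\coloneqq\sum_a\pi_k(a|s)\delta_k(s,a)^2,\qquad\sigma_k^2\coloneqq\EE_{s\sim\mu_k}\,\rho_k(s)^2 .
\end{align*}

\begin{assumption}\label{ass_cover}
There is $C\ge1$ such that $d^\star\le C\mu_k$ and $d^{\pi_{k+1}}_{d^\star}\le C\mu_k$ at every iteration $k$.
\end{assumption}

This assumption involves only distributions of states. It is an analogue, for state marginals, of the concentrability conditions in \cite{yuan,alfano}. In the setting of \cite{lilan}, where every stationary distribution $\mu_k$ gives mass at least $\underline\nu$ to each state, it holds with $C=1/\underline\nu$.

The simplest critic uses $n_k$ independent samples $(s,a,G)$, where $s\sim\mu_k$, $a\sim\pi_k(\cdot|s)$, and $G\in[0,H]$ has conditional mean $Q^{\pi_k}(s,a)$. For $\mu_k=d^{\pi_k}_\vartheta$, one sample comes from one trajectory of $\pi_k$ of expected length at most $2H$. Indeed, take independent times $J,J'$, each equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$, and record $(s_J,a_J,Hc(s_{J+J'},a_{J+J'}))$. The following standard fact is proved in Appendix~\ref{sec_supp}.

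\begin{lemma}\label{lem_ls}
Let $\hat Q_k$ minimize the empirical squared loss over a finite class $\cF$ of $[0,H]$-valued functions. Suppose that $\min_{F\in\cF}\EE_{s\sim\mu_k,a\sim\pi_k}(F-Q^{\pi_k})^2\le\eapp^2$ for all $k<K$. Then, with probability at least $1-\delta$,
\begin{align*}
\sigma_k^2\le3\eapp^2+24H^2L/n_k\quad\text{for all }k<K,\qquad\text{where }L\coloneqq\log(2K|\cF|/\delta).
\end{align*}
\end{lemma}

Linear and other parametric classes are covered by passing to a finite net. Apart from the complexity of the class, Lemma~\ref{lem_ls} promises an error of order $H^2/n_k$ and nothing else. We now define the number of samples that SPMD needs on the strength of this promise. A similar black-box view of regression is taken in \cite{fhqr}.

\begin{definition}[Black-box sample complexity]\label{def_N}
Fix $w$, $A$ and $\gamma$. A \emph{schedule} is a deterministic sequence $\{(\eta_k,n_k)\}_{k<K}$ of positive stepsizes and positive integer batch sizes. An \emph{instance} for the schedule consists of an MDP, a distribution $\vartheta$, and estimates $\{\hat Q_k\}$ such that, with $\mu_k=d_\vartheta^{\pi_k}$, Assumption~\ref{ass_cover} holds with $C=3$ and $\sigma_k^2\le H^2/n_k$ for all $k<K$. The schedule is \emph{$\epsilon$-accurate} if on every instance at least one of $\pi_0,\dots,\pi_K$ is $\epsilon$-optimal. We let $N_w(\epsilon)$ be the least value of $N\coloneqq\sum_kn_k$ among $\epsilon$-accurate schedules, and write $N_p(\epsilon)$ when $\varphi=\varphi_p$.
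\end{definition}

Our lower bounds therefore apply even to the best iterate. Our upper bounds hold for the last iterate and for every $C$.

\section{SPMD with On-policy Regression}\label{sec_upper}

We first isolate two properties of the mirror map, then prove a general convergence theorem, and finally specialize it. Apart from the use of Lemma~\ref{lem_ls}, the arguments are deterministic. The estimates may thus be biased and may depend on the past in any way.

\subsection{Two Properties of the Bregman Divergence}

The first property limits how far an error on a rare action can mislead one update. Call a stepsize $\eta$ \emph{admissible} if one of the following cases applies, and define
\begin{align*}
\Lambda(\eta)\coloneqq\begin{cases}2\eta,&\eta\le1/(2H),\\ 2\eta\,(2H\eta)^{m-1},&\eta>1/(2H)\text{ and }\varphi=\varphi_p\text{ with }p<1.\end{cases}
\end{align*}
For the log-barrier, $\Lambda(\eta)=2\eta$ for every $\eta$.

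\begin{lemma}\label{lem_stab}
If $\eta_k$ is admissible, then at every state and for every $y\in\mathrm{ReInt}(\Delta_\cA)$,
\begin{align*}
\inner{\delta_k}{y-\pi_k}-D(y,\pi_k)/\eta_k\le\Lambda(\eta_k)\rho_k^2 .
\end{align*}
\end{lemma}

\begin{proof}
Both sides are sums over actions. Fix an action and write $x=\pi_k(a|s)$, $\xi=\delta_k(s,a)\in[-H,H]$ and $\eta=\eta_k$. It suffices to show that the concave function
\begin{align*}
h(z)\coloneqq\xi(z-x)-[\varphi(z)-\varphi(x)-\varphi'(x)(z-x)]/\eta
\end{align*}
is at most $\Lambda(\eta)x\xi^2$ on $(0,1]$. If $z\le2x$, then $\varphi''\ge1/(2x)$ between $x$ and $z$, so
$h(z)\le\xi(z-x)-(z-x)^2/(4x\eta)\le\eta x\xi^2$.

Let $z>2x$. If $\eta\xi\le\varphi'(2x)-\varphi'(x)$, then $h'(2x)\le0$ and $h(z)\le h(2x)\le\eta x\xi^2$. This always happens when $\eta\le1/(2H)$, because $\varphi'(2x)-\varphi'(x)\ge\log2$. In the remaining case we have $\eta>1/(2H)$, $\varphi=\varphi_p$ with $p<1$, and
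\begin{align*}
\eta\xi>\int_x^{2x}v^{p-2}\,dv\ge x^p\int_x^{2x}v^{-2}\,dv=\tfrac12x^{-1/m}.
\end{align*}
Hence $x(2\eta\xi)^m>1$, and $h(z)\le\xi\le x\xi(2\eta\xi)^m\le2\eta(2H\eta)^{m-1}x\xi^2$.
\end{proof}

The second property relates a potential to the probability of the optimal action, following the third condition on divergences in \cite{lilan}. Since $D(\pi^*,\pi_k)$ is infinite for the log-barrier, we work with
\begin{align*}
\Phi_k\coloneqq R+w(\pi_0)-w(\pi_k)+\inner{\nabla w(\pi_k)}{\pi_k-\pi^*},
\end{align*}
a function of the state that depends on a constant $R$. Note that $\Phi_0=R$.

\begin{lemma}\label{lem_pot}
With each of the following choices of $R$ and $\tau(\cdot)$, for all $k\le K$, $s\in\cS$ and $\fD\ge R$,
\begin{align}\label{eq_floor}
\Phi_k(s)\ge0,\qquad\text{and}\qquad\Phi_k(s)\le\fD\ \Rightarrow\ \pi_k(a_s^*|s)\ge\tau(\fD)>0 .
\end{align}
\begin{enumerate}
\item If $w$ is bounded, take $R=w(e_1)-w(\pi_0)$ and $\tau(\fD)=\inf\{x_1:x\in\mathrm{ReInt}(\Delta_\cA),\ D(e_1,x)\le\fD\}$. For $p=1$ this gives $R=\log A$ and $\tau(\fD)=e^{-\fD}$. For $0<p<1$ it gives $R=m(A^{1-p}-1)/p$ and $\tau(\fD)\ge(\fD/m+1/p)^{-m}$.
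\item For the log-barrier, take $R=A+A\log(1+Ht_K)$ and $\tau(\fD)=1/\fD$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $\Phi_k=D(\pi^*,\pi_k)$. Keeping only the first coordinate of the divergence gives
\begin{align}\label{eq_first}
D(e_1,x)\ge\int_{x_1}^1[\varphi'(z)-\varphi'(x_1)]\,dz ,
\end{align}
which tends to infinity as $x_1\to0$. For $0<p<1$ the integral is at least $mx_1^{-1/m}-m/p$. For $p=1$ we have $D(e_1,x)=-\log x_1$.

For the log-barrier, summing \eqref{eq_kkt} yields $1/\pi_k(a|s)-1/\pi_k(a'|s)\le Ht_k$. Taking $a'$ to be the most likely action, we get $1/\pi_k(a|s)\le A+Ht_K$, and so $w(\pi_k)-w(\pi_0)\le A\log(1+Ht_K)$. Since $\inner{\nabla w(\pi_k)}{\pi_k-\pi^*}=1/\pi_k(a^*_s|s)-A$, it follows that $\Phi_k(s)\ge1/\pi_k(a^*_s|s)$.
\end{proof}

\subsection{Global Convergence of SPMD}

From now on in this section, the stepsizes are admissible and $(R,\tau(\cdot))$ is as in Lemma~\ref{lem_pot}. Define the nonnegative bounded functions
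\begin{align*}
u_k\coloneqq V^{\pi_k}-V^*,\qquad b_k\coloneqq\Lambda(\eta_k)\,(I-\gamma P^{\pi_{k+1}})^{-1}\rho_k^2 .
\end{align*}
The next lemma is an inexact version of the usual monotonicity and three-point inequalities \cite{lan,xiao,johnson}, with errors propagated pointwise as in \cite{munos}.

\begin{lemma}\label{lem_step}
At every state $s$,
\begin{align}
u_{k+1}&\le u_k+b_k,\label{eq_mono}\\
\eta_k(u_{k+1}-\gamma P^*u_k)&\le\Phi_k-\Phi_{k+1}+\eta_kb_k+\eta_k\rho_k/\sqrt{\pi_k(a_s^*|s)} .\label{eq_three}
\end{align}
\end{lemma}

\begin{proof}
Comparing $\pi_{k+1}$ with $\pi_k$ in \eqref{eq_update} gives $\inner{\hat Q_k}{\pi_{k+1}-\pi_k}\le-D(\pi_{k+1},\pi_k)/\eta_k$. By Lemma~\ref{lem_stab}, $\inner{Q^{\pi_k}}{\pi_{k+1}-\pi_k}\le\Lambda(\eta_k)\rho_k^2$. The Bellman equations give
\begin{align}\label{eq_bell}
V^{\pi_{k+1}}=\inner{Q^{\pi_k}}{\pi_{k+1}}+\gamma P^{\pi_{k+1}}(V^{\pi_{k+1}}-V^{\pi_k}).
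\end{align}
Subtracting $V^{\pi_k}=\inner{Q^{\pi_k}}{\pi_k}$ and applying the positive operator $(I-\gamma P^{\pi_{k+1}})^{-1}$ proves \eqref{eq_mono}.

Next, \eqref{eq_kkt} and the definition of $\Phi_k$ give
\begin{align*}
\eta_k\inner{\hat Q_k}{\pi_{k+1}-\pi^*}=\inner{\nabla w(\pi_k)-\nabla w(\pi_{k+1})}{\pi_{k+1}-\pi^*}=\Phi_k-\Phi_{k+1}-D(\pi_{k+1},\pi_k).
\end{align*}
Using Lemma~\ref{lem_stab} again, we obtain
\begin{align*}
\inner{Q^{\pi_k}}{\pi_{k+1}-\pi^*}\le(\Phi_k-\Phi_{k+1})/\eta_k+\Lambda(\eta_k)\rho_k^2+\inner{\delta_k}{\pi_k-\pi^*}.
\end{align*}
By the Cauchy--Schwarz inequality, the last term is at most $\rho_k\sqrt{1/\pi_k(a_s^*|s)-1}$. Finally, $\inner{Q^{\pi_k}}{\pi^*}=V^*+\gamma P^*u_k$, so \eqref{eq_bell} and \eqref{eq_mono} imply
\begin{align*}
u_{k+1}-\gamma P^*u_k\le\inner{Q^{\pi_k}}{\pi_{k+1}-\pi^*}+\gamma P^{\pi_{k+1}}b_k .
\end{align*}
Since $\Lambda(\eta_k)\rho_k^2+\gamma P^{\pi_{k+1}}b_k=b_k$, the last two displays yield \eqref{eq_three}.
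\end{proof}

Inequality \eqref{eq_three} becomes useless at a state once its optimal action is rare. The following lemma is the main step of the analysis. It stops each state at its own time, when its potential first exceeds a level $\fD$. At that time the potential cancels the entire optimization error, and only the error due to the critic remains.

\begin{lemma}\label{lem_stop}
Suppose that $\eta_{k+1}\le\lambda\eta_k$ for all $k$, where $1\le\lambda\le1+1/(2H)$. Fix $r>0$ and set
\begin{align}\label{eq_D}
\fD\coloneqq\frac{R+H\eta_0+r}{1-\gamma\lambda},\qquad\tau\coloneqq\tau(\fD).
\end{align}
Define $M\coloneqq\sum_{j<K}b_j$, $W\coloneqq\sum_{j<K}\eta_j\rho_j^2$, and $\cE\coloneqq(I-\gamma\lambda P^*)^{-1}\big(2M+W/(4r\tau)\big)$. Then
\begin{align*}
u_k(s)\le\fD/t_k+\cE(s)\qquad\text{for all }s\in\cS\text{ and }1\le k\le K.
\end{align*}
\end{lemma}

\begin{proof}
Let $U_k\coloneqq\sum_{j<k}\eta_ju_{j+1}$. By \eqref{eq_mono}, $u_l\le u_j+M$ whenever $j\le l\le K$. Averaging over $j$ gives
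\begin{align}\label{eq_last}
u_l\le U_i/t_i+M,\qquad1\le i\le l\le K.
\end{align}
We prove the claim together with the bound $U_k\le\fD+t_k\cE$ on $\cS$, by induction on $k$. The latter bound is clear for $k=0$. Let $k\ge1$, and suppose it holds at all smaller indices.

Fix $s$. Let $i$ be the first index in $\{0,\dots,k\}$ with $\Phi_i(s)>\fD$, or $i=k$ if there is none. Then $i\ge1$, and by \eqref{eq_floor} we have $\pi_j(a_s^*|s)\ge\tau$ for all $j<i$. Since $0\le u_j\le H$, the stepsize condition and the induction hypothesis give, on all of $\cS$,
\begin{align*}
\sum_{j<i}\eta_ju_j\le H\eta_0+\lambda U_{i-1}\le H\eta_0+\lambda(\fD+t_i\cE).
\end{align*}
Moreover $\sum_{j<i}\eta_jb_j\le t_iM$, and
\begin{align*}
\sum_{j<i}\eta_j\rho_j/\sqrt\tau\le\sqrt{t_iW/\tau}\le r+t_iW/(4r\tau).
\end{align*}
Summing \eqref{eq_three} over $j<i$ at the state $s$ therefore yields
\begin{align}\label{eq_key}
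U_i+\Phi_i\le R+H\eta_0+r+\gamma\lambda\fD+t_i\Big(\gamma\lambda P^*\cE+M+\frac W{4r\tau}\Big)=\fD+t_i(\cE-M).
\end{align}
If $i=k$, then $\Phi_k\ge0$ gives $U_k\le\fD+t_k(\cE-M)$ at $s$, and \eqref{eq_last} gives $u_k(s)\le\fD/t_k+\cE(s)$.

If $i<k$, then $\Phi_i(s)>\fD$, so \eqref{eq_key} gives $U_i\le t_i(\cE-M)$ at $s$. By \eqref{eq_last}, $u_l(s)\le\cE(s)$ for every $l\ge i$. Hence $U_k(s)\le U_i(s)+(t_k-t_i)\cE(s)\le t_k\cE(s)$. Both bounds thus hold at index $k$ in either case.
\end{proof}

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_cover} and Condition~\ref{cond_map} hold. Suppose that the stepsizes are admissible and satisfy $\eta_{k+1}\le\lambda\eta_k$ with $1\le\lambda\le1+1/(2H)$. For any $r>0$, let $\fD$ and $\tau$ be given by \eqref{eq_D}. Then for every sequence of estimates and every $1\le k\le K$,
\begin{align}\label{eq_main}
f(\pi_k)-f(\pi^*)\le\frac{\fD}{t_k}+CH\sum_{j<k}\Big(4H\Lambda(\eta_j)+\frac{\eta_j}{2r\tau}\Big)\sigma_j^2 .
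\end{align}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem_stop} to the first $k$ iterations, keeping the same $R$. Since $\gamma\lambda\le1-1/(2H)$, we have $\vartheta(I-\gamma\lambda P^*)^{-1}\le2Hd^\star$. By Assumption~\ref{ass_cover},
\begin{align*}
\EE_{d^\star}b_j=H\Lambda(\eta_j)\,\EE_{d_{d^\star}^{\pi_{j+1}}}\rho_j^2\le CH\Lambda(\eta_j)\sigma_j^2,\qquad\EE_{d^\star}\rho_j^2\le C\sigma_j^2 .
\end{align*}
Substituting these into $\EE_\vartheta\cE\le2H\,\EE_{d^\star}[2M+W/(4r\tau)]$ proves \eqref{eq_main}.
\end{proof}

The mirror map enters the error term of \eqref{eq_main} twice. The factor $1/\tau$ pays for an optimal action that is temporarily rare, and governs the dependence on the horizon. The factor $\Lambda$ pays for a poor action that is rare and wrongly favored by the critic, and governs the dependence on $\epsilon$. Section~\ref{sec_lower} shows that neither cost can be avoided.

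\subsection{Sample Complexity for Concrete Divergences}

Let $\epsilon\in(0,1]$. We begin with constant stepsizes, which suit every bounded mirror map.

\begin{proposition}[SPMD with a Bounded Mirror Map]\label{prop_bounded}
Let Assumption~\ref{ass_cover} hold and let $w$ be bounded. Put $\fD=HR+1$, $\tau=\tau(\fD)$, and
\begin{align*}
\eta_k=\frac1{2H^2},\qquad K=\Big\lceil\frac{4H^2\fD}\epsilon\Big\rceil,\qquad n_k=\Big\lceil\frac{54CH^4\fD}{\tau\epsilon^2}\Big\rceil .
\end{align*}
If $\sigma_k^2\le H^2/n_k$ for all $k<K$, then $\pi_K$ is $\epsilon$-optimal. Consequently
\begin{align*}
N_w(\epsilon)=\cO\Big(\frac{H^6\fD^2}{\tau\epsilon^3}\Big),\qquad\text{and for the KL divergence}\qquad N_1(\epsilon)=\cO\Big(\frac{A^HH^8\log^2A}{\epsilon^3}\Big).
\end{align*}
\end{proposition}

\begin{proof}
Take $\lambda=1$ and $r=1/(2H)$, so that \eqref{eq_D} gives $\fD=HR+1$. By Theorem~\ref{thm_main}, the gap of $\pi_K$ is at most $\fD/t_K+9CH^4t_K/(\tau n_0)$. Since $2\fD/\epsilon\le t_K\le3\fD/\epsilon$, each term is at most $\epsilon/2$. For the KL divergence, $1/\tau=eA^H$.
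\end{proof}

\begin{remark}
If $\mu_k$ is stationary for $\pi_k$, Proposition~\ref{prop_bounded} needs only the first half of Assumption~\ref{ass_cover}. Some action does not gain probability in the update, so the common value in \eqref{eq_kkt} is at most $H\eta_k$. Condition~\ref{cond_map} then gives $\pi_{k+1}\le e^{1/(2H)}\pi_k$. Hence $\gamma\mu_kP^{\pi_{k+1}}\le e^{-1/(2H)}\mu_k$, and $d^\star\le C\mu_k$ implies $d_{d^\star}^{\pi_{k+1}}\le3C\mu_k$.
\end{remark}

For $p<1$ we may instead use geometrically increasing stepsizes, as \cite{xiao} does under uniformly accurate evaluation:
\begin{align}\label{eq_geo}
\eta_k=\lambda^k/H,\qquad\lambda=1+1/(2H),\qquad\text{so that}\quad t_k=2(\lambda^k-1).
\end{align}

\begin{proposition}[SPMD with the Log-barrier]\label{prop_log}
Let Assumption~\ref{ass_cover} hold, and use $\varphi_0$ with stepsizes \eqref{eq_geo}. Let $K$ be the first index with $t_K\ge10HR/\epsilon$, where $R=A+A\log(1+Ht_K)$. Then $K=\tilde\cO(H)$, $t_K=\tilde\cO(AH/\epsilon)$, and
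\begin{align}\label{eq_log}
f(\pi_k)-f(\pi^*)\le\frac{5HR}{t_k}+11CH^2\sum_{j<k}\eta_j\sigma_j^2,\qquad1\le k\le K.
\end{align}
In particular, $N_0(\epsilon)=\tilde\cO(AH^6/\epsilon^2)$. With the critic of Lemma~\ref{lem_ls} and $n_k=\lceil528CH^4LK\eta_k/\epsilon\rceil$, we have with probability at least $1-\delta$
\begin{align*}
f(\pi_K)-f(\pi^*)\le\epsilon+\tilde\cO\Big(\frac{CAH^3\eapp^2}{\epsilon}\Big),\qquad\text{using}\qquad N=\tilde\cO\Big(\frac{CAH^6\log(2|\cF|/\delta)}{\epsilon^2}\Big)
\end{align*}
samples. If $\eapp=0$, then on the same event $N^{-1}\sum_{k<K}n_k[f(\pi_k)-f(\pi^*)]=\tilde\cO(\epsilon)$.
\end{proposition}

\begin{proof}
For $k\ge1$ we have $\eta_k/t_k\le\lambda\le3/2$. Together with the minimality of $K$, this gives the bounds on $t_K$ and $K$. Take $r=R$ in Theorem~\ref{thm_main}. Since $R\ge2$, we get $1/\tau=\fD\le2H(2R+1)\le5HR$. As $\Lambda(\eta)=2\eta$, \eqref{eq_log} follows. Equal batch sizes $\lceil22CH^4t_K/\epsilon\rceil$ then give the bound on $N_0(\epsilon)$.

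For least squares, Lemma~\ref{lem_ls} bounds the last term of \eqref{eq_log} by $\epsilon/2+33CH^2t_K\eapp^2$, and $N\le K+528CH^4LKt_K/\epsilon$. Finally, rounding at most doubles each batch size, so $n_k/N\le2\eta_k/t_K$. Also $\eta_k/t_k\le2\log(t_{k+1}/t_k)$ for $k\ge1$. When $\eapp=0$, the average gap is therefore at most
\begin{align*}
\frac2{t_K}\big(H\eta_0+10HR\log(Ht_K)\big)+\epsilon=\tilde\cO(\epsilon).&\qedhere
\end{align*}
\end{proof}

The last assertion says that the policies used to collect data have total regret $\tilde\cO(\sqrt N)$. A method that forces a uniformly random action into each sampled trajectory has, in general, regret linear in $N$.

\begin{proposition}[SPMD with Tsallis Divergence]\label{prop_tsallis}
For fixed $p\in(0,1)$, we have $N_p(\epsilon)\le\mathrm{poly}(A,H)\,\epsilon^{-1-\min\{m,2\}}\log(2/\epsilon)$, and the bound is attained by the last iterate.
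\end{proposition}

\begin{proof}
By Lemma~\ref{lem_pot}, $R$ and $1/\tau(\fD)$ are polynomial in $A$ and $H$ whenever $\fD$ is. For $m\ge2$ the claim follows from Proposition~\ref{prop_bounded}. For $m<2$, use \eqref{eq_geo} with $r=1$, and stop at the first $K$ with $t_K\ge2\fD/\epsilon$. Then $t_K=\cO(\fD/\epsilon)$, $K=\cO(H\log(\fD/\epsilon))$, and $\sum_{j<K}\Lambda(\eta_j)\le2t_K(2Ht_K)^{m-1}$. Equal batch sizes of order $\mathrm{poly}(A,H)\,t_K^m/\epsilon$ make the last term of \eqref{eq_main} at most $\epsilon/2$.
\end{proof}

\section{Lower Bounds for SPMD with On-policy Regression}\label{sec_lower}

We now show that the preceding bounds cannot be substantially improved by any schedule. Stepsizes need not be admissible in this section.

Fix a schedule and $\epsilon>0$. An instance \emph{spoils} the index $k$ if $f(\pi_k)-f(\pi^*)>2\epsilon$. Given two instances, form the disjoint union of their MDPs and mix their initial distributions equally. This preserves Assumption~\ref{ass_cover}, and averages both $\sigma_k^2$ and the optimality gap. Therefore
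\begin{align}\label{eq_union}
\text{if two instances together spoil all of }0,\dots,K,\text{ the schedule is not $\epsilon$-accurate.}
\end{align}

\subsection{Two Elementary MDPs}

In all our instances, the MDP and the critic treat actions $2,\dots,A$ identically. The policy at a state is then determined by $x=\pi(1|s)$. Let $\omega(x)\coloneqq\varphi(x)+(A-1)\varphi\big(\frac{1-x}{A-1}\big)$, and let $\psi:\RR\to(0,1)$ be the inverse of the increasing function $\omega'$. By \eqref{eq_kkt},
\begin{align}\label{eq_dual}
\pi_k(1|s)=\psi(\theta_k(s)),\qquad\theta_0=0,\qquad\theta_{k+1}(s)=\theta_k(s)+\eta_k[\hat Q_k(s,2)-\hat Q_k(s,1)] .
\end{align}
We call the bracket the \emph{reported difference}. Note that $\psi(0)=1/A\le1/2$. Put $\chi\coloneqq\min\{\psi,1-\psi\}$. From $\omega'(x)=\varphi'(x)-\varphi'(\frac{1-x}{A-1})$ we obtain, for $z>0$,
\begin{align}\label{eq_tail}
\begin{aligned}
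&\psi(-z)\le(m/z)^m,&&\chi(\pm z)\le A(m/z)^m&&\text{if }p<1,\\
&\psi(-z)\le e^{-z},&&\chi(\pm z)\le Ae^{-z}&&\text{if }p=1 .
\end{aligned}
\end{align}

\vspace{0.05in}
{\bf Bandit states.}
A bandit state is absorbing, with cost $3/8$ for action $1$ and cost $1/2$ for the others. The true difference is $1/8$, and all Q-values lie in $[3H/8,H/2]$. If $\theta_k(s)\le0$, then $u_k(s)\ge H/16$.

At such a state the critic can report any difference in $[-1/4,0]$ with
\begin{align}\label{eq_steer}
\rho_k(s)^2\le\chi(\theta_k(s)).
\end{align}
To do so, it stays exact on the more probable of the two groups $\{1\}$ and $\{2,\dots,A\}$, and shifts the other by at most $3/8$. The estimates remain in $[0,H]$. An MDP made of bandit states has $\mu_k=\vartheta$ and satisfies Assumption~\ref{ass_cover} with $C=1$.

\vspace{0.05in}
{\bf The gate.}
For $\Delta\in(0,1]$ and $\beta\in(0,1/4]$, the MDP $\cG(\Delta,\beta)$ has three states $\mathsf g,\mathsf l,\mathsf s$, and $\vartheta$ is uniform. At $\mathsf g$ the cost is zero, action $1$ leads to $\mathsf l$, and the other actions lead to $\mathsf s$. The states $\mathsf l$ and $\mathsf s$ are absorbing. At $\mathsf l$, action $1$ costs $0$ and the others cost $\Delta$. At $\mathsf s$, every action costs $\beta\Delta$. Thus action $1$ is optimal at $\mathsf g$, but it looks poor until the policy at $\mathsf l$ has been learned.

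We have $\mu_k(\mathsf l),\mu_k(\mathsf s)\ge1/3$ and $\mu_k(\mathsf g)=1/(3H)\ge d^\star(\mathsf g)\ge d^{\pi_{k+1}}_{d^\star}(\mathsf g)$. Hence Assumption~\ref{ass_cover} holds with $C=3$. Our critics are exact except possibly at the pair $(\mathsf g,1)$, so $\pi_k(1|\mathsf l)=\psi(\Delta t_k)$. With $\Gamma\coloneqq\gamma H$, the true difference at $\mathsf g$ is
\begin{align}\label{eq_v}
v_k=\Gamma\Delta\,[\psi(\Delta t_k)-1+\beta]\le\Gamma\beta\Delta ,
\end{align}
which increases with $k$. The critic \emph{reports a tie} if it sets $\hat Q_k(\mathsf g,1)=Q^{\pi_k}(\mathsf g,2)$. Since $V^*(\mathsf g)=0$ and $Q^{\pi_k}(\mathsf g,2)=\Gamma\beta\Delta$,
\begin{align}\label{eq_gate}
\text{a tie has }\sigma_k^2\le\psi(\theta_k(\mathsf g))\,v_k^2,\qquad\text{and}\qquad\theta_k(\mathsf g)\le0\ \Rightarrow\ f(\pi_k)-f(\pi^*)\ge\Gamma\beta\Delta/6 .
\end{align}

\subsection{Dependence on the Horizon}

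The depth to which the optimal action sinks at the gate is controlled by
\begin{align*}
R_\beta\coloneqq\int_0^\infty[1-\beta-\psi(z)]_+\,dz=\omega(1-\beta)-\omega(1/A).
\end{align*}
If $w$ is bounded, $R_\beta$ increases to the constant $R$ of Lemma~\ref{lem_pot} as $\beta\to0$.

\begin{lemma}\label{lem_gate}
Let $\beta\in(0,1/4]$, $13\epsilon\le\Gamma\beta$ and $0\le r\le\Gamma R_\beta$. Put $\bar n\coloneqq H^2/[169\epsilon^2\psi(r-\Gamma R_\beta)]$. If $k\le K$ and
\begin{align*}
\sum_{j<k:\ n_j>\bar n}\eta_j\le\frac r{13\epsilon},
\end{align*}
then some instance spoils all of $0,\dots,k$.
\end{lemma}

\begin{proof}
Take $\cG(\Delta,\beta)$ with $\Gamma\beta\Delta=13\epsilon$, and write $\theta_j=\theta_j(\mathsf g)$. The critic reports a tie at those $j<k$ with $v_j\ge0$ and $n_j\le\bar n$, and is exact otherwise. If $v_j<0$ for all $j<k$, it is always exact and $\theta_j\le0$ for $j\le k$.

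Otherwise, let $i$ be the first index with $v_i\ge0$. Then $\theta_j\le0$ for $j\le i$, and
\begin{align}\label{eq_depth}
-\theta_i=\Gamma\sum_{j<i}\Delta\eta_j\,[1-\beta-\psi(\Delta t_j)]\ge\Gamma R_\beta .
\end{align}
Indeed, the sum is a left Riemann sum of the nonincreasing function $[1-\beta-\psi]_+$ over $[0,\Delta t_i]$, and this function vanishes beyond $\Delta t_i$. Between $i$ and $k$, only the iterations with $n_j>\bar n$ move $\theta_j$, each by at most $13\epsilon\eta_j$. Hence $\theta_j\le r-\Gamma R_\beta\le0$ for $i\le j\le k$.

By \eqref{eq_gate}, every tie has $\sigma_j^2\le H^2/\bar n\le H^2/n_j$, so we have constructed an instance. Each of $\pi_0,\dots,\pi_k$ has gap at least $13\epsilon/6>2\epsilon$.
\end{proof}

\begin{theorem}\label{thm_general}
For every mirror map satisfying Condition~\ref{cond_map}, every $\beta\in(0,1/4]$ and every $\epsilon\le\min\{1,\gamma H\beta/13\}$,
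\begin{align*}
N_w(\epsilon)\ge\frac{H^2}{169\,\epsilon^2\,\psi(-\gamma HR_\beta)}.
\end{align*}
If $w$ is bounded and $A\ge3$, then also
\begin{align*}
N_w(\epsilon)=\cO\Big(\frac{H^6(HR+1)^2}{\epsilon^3\,\psi(-2HR-2)}\Big).
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_gate} with $r=0$ and $k=K$, an $\epsilon$-accurate schedule has some $n_j>\bar n$. This is the lower bound. For the upper bound, let $x_1\le1/A$. Since $(1-x_1)/(A-1)\le1/2$, \eqref{eq_first} gives
$D(e_1,x)\ge\frac12[\varphi'(1/2)-\varphi'(x_1)]\ge-\frac12\omega'(x_1)$.
Thus $\tau(\fD)\ge\psi(-2\fD)$, and Proposition~\ref{prop_bounded} applies.
\end{proof}

For a fixed bounded mirror map with $A\ge3$, inherent exploration therefore has a cost polynomial in the horizon if and only if $1/\psi(-z)$ grows at most polynomially in $z$. The probability floor that \cite{lilan} introduced as a sufficient condition is also necessary here, up to a constant factor in its argument.

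\subsection{Dependence on the Accuracy}

A light tail of $\psi$ has a second cost. Once a poor action is rare, the critic can favor it at almost no on-policy error. The error becomes visible only while the policy switches between the two actions. If different states switch at different times, no single batch sees much of it.

\begin{lemma}\label{lem_cross}
Suppose that $\chi(z)\le B_0|z|^{-q}$ for all $z\ne0$, where $1<q\le2$. Then $N_w(\epsilon)\ge c\,\epsilon^{-1-q}$ for all $\epsilon\le\min\{1/65,\Gamma/104\}$, where $c>0$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
Fix an $\epsilon$-accurate schedule of total size $N$. We treat the early and the late iterates with different instances.

\emph{Early iterates.} Run $\cG(\Delta,1/8)$ with $\Delta=104\epsilon/\Gamma$ and an exact critic. Let $z_0\coloneqq\psi^{-1}(3/4)>0$. By \eqref{eq_v}, $v_j\le13\epsilon$ for all $j$, and $v_j\le-13\epsilon$ as long as $t_j<z_0/\Delta$. Since this instance cannot spoil every index, there is a first $i\le K$ with
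\begin{align*}
T\coloneqq t_i\ge z_0/\Delta=z_0\Gamma/(104\epsilon).
\end{align*}
We have $\theta_k(\mathsf g)\le0$ whenever $t_k\le2T$. By \eqref{eq_gate}, all these indices are spoiled.

\emph{Late iterates.} Put $\alpha\coloneqq65\epsilon$ and $B\coloneqq2+2B_0/(q-1)$. Then
\begin{align}\label{eq_int}
\int_\RR\chi(z)\,dz\le B,\qquad\int_{|z|\ge r}\chi(z)\,dz\le Br^{1-q}\quad(r>0).
\end{align}
Suppose, for a contradiction, that
\begin{align}\label{eq_small}
N\le T^q/(4096B\alpha).
\end{align}
Let $\cS=[0,1]$ consist of bandit states, with $\vartheta$ uniform. The critic is exact before iteration $i$, and always exact outside a set $X\subseteq[0,\alpha]$ to be chosen. From iteration $i$ on, it reports the difference $-(1+s/\alpha)/8\in[-1/4,-1/8]$ at each $s\in X$. By \eqref{eq_dual}, for $s\in X$ and $k\ge i$, $\theta_k(s)$ equals
\begin{align*}
g_k(s)\coloneqq\frac T8-\frac{1+s/\alpha}8\,(t_k-T).
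\end{align*}
By \eqref{eq_steer}, $\sigma_k^2\le\int_X\chi(g_k(s))\,ds$. We choose $X$ so that this integral is at most $1/n_k$ for every $i\le k<K$.

If $t_k-T\le T/4$, then $g_k\ge T/16$ on $[0,\alpha]$. By \eqref{eq_small}, the integral is at most $\alpha B_0(16/T)^q\le1/N$.

If $t_k-T>T/4$, then $g_k$ is affine with slope at least $T/(32\alpha)$ in absolute value. Put
\begin{align*}
h_k\coloneqq\frac{32\alpha Bn_k}T,\qquad r_k\coloneqq\begin{cases}0,&h_k\le1,\\ h_k^{1/(q-1)},&h_k>1,\end{cases}
\end{align*}
and remove from $[0,\alpha]$ the set $\{|g_k|<r_k\}$, which has measure at most $64\alpha r_k/T$. A change of variables and \eqref{eq_int} show that the integral over the remaining states is at most $32\alpha B/(T\max\{1,h_k\})\le1/n_k$.

Let $X$ be what is left after all these removals. Since $1/(q-1)\ge1$, \eqref{eq_small} gives
\begin{align*}
\sum_kr_k\le\Big(\sum_kh_k\Big)^{1/(q-1)}\le\Big(\frac{T^{q-1}}{128}\Big)^{1/(q-1)}\le\frac T{128}.
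\end{align*}
Hence $X$ has measure at least $\alpha/2$. Whenever $t_k\ge2T$ we have $\theta_k\le0$ on $X$, so the gap of $\pi_k$ is at least $\alpha H/32>2\epsilon$. The two instances together spoil every index, contradicting \eqref{eq_union}. Therefore \eqref{eq_small} fails, and the lower bound on $T$ proves the claim.
\end{proof}

In the second instance, a batch of $n_k$ on-policy samples contains on average at most one state-action pair at which the critic is wrong at all.

\begin{theorem}\label{thm_tsallis}
Fix $A\ge2$, $\gamma\in(0,1)$ and $p\in[0,1)$. As $\epsilon\to0$,
\begin{align*}
N_p(\epsilon)=\tilde\Theta\big(\epsilon^{-\min\{3,\ (2-p)/(1-p)\}}\big).
\end{align*}
\end{theorem}

\begin{proof}
The exponent is $1+q$ with $q=\min\{m,2\}$. The upper bounds are Propositions~\ref{prop_log} and~\ref{prop_tsallis}. For $p=0$ the lower bound is Theorem~\ref{thm_general}. For $p>0$, \eqref{eq_tail} gives $\chi(z)\le\chi(z)^{q/m}\le A(m/|z|)^q$, and Lemma~\ref{lem_cross} applies.
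\end{proof}

\subsection{Natural Policy Gradient}

For the KL divergence the two costs multiply. The gate requires exponentially large batches, and the light tail forces the stepsizes to be small, so that many such batches are needed.

\begin{theorem}\label{thm_kl}
There are absolute constants $c_1,c_2,c_3>0$ such that, for all $A\ge2$, $H\ge8$ and $\epsilon\le c_1/\log A$,
\begin{align*}
\frac{c_2\,A^{H-2}}{\epsilon^3\log^2(AN_1(\epsilon))}\ \le\ N_1(\epsilon)\ \le\ \frac{c_3\,A^HH^8\log^2A}{\epsilon^3}.
\end{align*}
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop_bounded}. For the lower bound, fix an $\epsilon$-accurate schedule of total size $N$, and put $\ell\coloneqq\log(AN)$ and $\bar\eta\coloneqq64\ell^2$. If $\ell\ge\Gamma/(768\epsilon)$, then $N\ge A^{-1}e^{(H-1)/(768\epsilon)}\ge A^H\epsilon^{-3}$ when $c_1$ is small enough, and we are done. We may therefore assume that $2\epsilon<\Gamma/(384\ell)$.

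Let $k$ be the first index with $\eta_k>\bar\eta$, or $k=K$ if there is none. If $k<K$, we claim that some instance spoils $k+1,\dots,K$.

Suppose first that $t_k\ge8\ell$. Take a single bandit state, and let $i\le k$ be the first index with $t_i\ge8\ell$. The critic is exact before iteration $i$, so $\theta_i=t_i/8\in[\ell,\ell+\bar\eta/8]$. From then on it reports the difference $0$, except that it reports $-1/4$ at iteration $k$. Thus $\theta_j=\theta_i$ for $i\le j\le k$, and $\theta_j\le\ell-\bar\eta/8\le-\ell$ for $j>k$. By \eqref{eq_steer} and \eqref{eq_tail}, $\sigma_j^2\le Ae^{-\ell}=1/N$ throughout. Every iterate after $k$ has gap at least $H/16>2\epsilon$.

Suppose instead that $t_k<8\ell$. Take $\cG(\Delta,1/8)$ with $\Delta=1/(8\ell)$. The critic is exact up to and including iteration $k$, and reports ties afterwards. Since $\psi(1)\le e/(e+1)<3/4$, \eqref{eq_v} gives $v_j\le-\Gamma\Delta/8\le-1/(64\ell)$ for $j\le k$. Hence $\theta_j(\mathsf g)\le-\ell$ for all $j>k$. By \eqref{eq_gate}, the ties have $\sigma_j^2\le H^2e^{-\ell}\le H^2/N$, and every iterate after $k$ has gap at least $\Gamma/(384\ell)>2\epsilon$. This proves the claim.

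By \eqref{eq_union}, no instance spoils all of $0,\dots,k$. We now apply Lemma~\ref{lem_gate} with $\beta=1/H$ and $r=1$. Here $13\epsilon\le\gamma=\Gamma\beta$, and
\begin{align*}
R_\beta=\log A+(1-\beta)\log(1-\beta)+\beta\log\tfrac\beta{A-1}\ge\log A-\tfrac1H\log(eAH).
\end{align*}
Since $\Gamma=H-1$ and $H\ge8$, it follows that
\begin{align}\label{eq_kldepth}
\Gamma R_\beta\ge(H-2)\log A-\log(eH)\ge1 .
\end{align}
The lemma thus applies, and $\bar n\ge HA^{H-2}/(169e^2\epsilon^2)$ by \eqref{eq_tail}. We conclude that the iterations $j<k$ with $n_j>\bar n$ have total stepsize more than $1/(13\epsilon)$. Each of them has $\eta_j\le\bar\eta$. Hence $N\ge\bar n/(13\epsilon\bar\eta)$, which is the required bound.
\end{proof}

\begin{remark}[A critic that is merely out of date]\label{rem_stale}
The exponential factor needs neither an adversarial critic nor a fixed schedule. Consider $\cG(1,1/H)$ with $H\ge8$, and a critic that knows every entry exactly except $(\mathsf g,1)$. It refreshes this entry to its exact value whenever the pair occurs in the current batch, and otherwise keeps the previous value, initially $H$. Since $Q^{\pi_k}(\mathsf g,1)$ decreases with $k$, the stored value never underestimates it, and \eqref{eq_depth} still holds. From iteration $i$ on, $\theta_k(\mathsf g)$ cannot increase until the pair is sampled again. By \eqref{eq_kldepth}, each sample does so with probability at most $eHA^{2-H}$. Therefore, with probability at least $1-eHA^{2-H}N$, every policy that natural policy gradient produces from a budget of $N$ samples has gap at least $\gamma/6$. This remains true when stepsizes and batch sizes are chosen adaptively.
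\end{remark}

These results are consistent with the tabular $\tilde\cO(1/\epsilon^2)$ bounds of \cite{lilan,julan}. Those bounds use the small bias of particular estimators, so that errors cancel across iterations. A mean squared error guarantee implies no such cancellation. Among the maps $\varphi_p$, only the log-barrier reaches the optimal rate without it.

\section{Concluding Remarks}

We have shown that policy mirror descent explores the action space inherently on general state spaces, with any critic that is accurate on the data of the current policy. We have also determined the cost of this exploration for the standard mirror maps. Methods with the same worst-case rate under exact evaluation turn out to differ exponentially in the horizon, and polynomially in the accuracy, under on-policy regression.

Several questions remain. First, our upper and lower bounds do not match in their polynomial dependence on $H$. Second, the lower bounds on the exponent of $\epsilon$ concern black-box critics and schedules fixed in advance. We have not shown that they persist for exact empirical risk minimization or for data-dependent stepsizes. Third, Assumption~\ref{ass_cover} leaves the exploration of states to the environment. Finally, it would be useful to replace the factor $A$ in Proposition~\ref{prop_log} by a dimension of the critic class, which seems to call for mirror maps that are not separable.

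\appendix
\section{Supplementary Proof}\label{sec_supp}

\begin{proof}[Proof of Lemma~\ref{lem_ls}]
Condition on the history before iteration $k$. For $F\in\cF$ and a sample $(s,a,G)$, let
\begin{align*}
Y_F\coloneqq(F(s,a)-G)^2-(Q^{\pi_k}(s,a)-G)^2,
\end{align*}
and let $\bar Y_F$ be its average over the batch. Then $\EE Y_F=\EE(F-Q^{\pi_k})^2$, $|Y_F|\le H^2$, and $\EE Y_F^2\le4H^2\,\EE Y_F$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/K$ every $F\in\cF$ satisfies
\begin{align*}
|\bar Y_F-\EE Y_F|\le\sqrt{\frac{8H^2L\,\EE Y_F}{n_k}}+\frac{4H^2L}{3n_k}\le\frac{\EE Y_F}2+\frac{6H^2L}{n_k}.
\end{align*}
Let $F'\in\cF$ be a best approximation to $Q^{\pi_k}$. Since $\bar Y_{\hat Q_k}\le\bar Y_{F'}$, we obtain $\sigma_k^2/2\le3\eapp^2/2+12H^2L/n_k$. A union bound over $k<K$ completes the proof.
\end{proof}

\end{document}
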